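# How Many Latent Factors Can Likelihood Methods Afford in the RESCAL Model?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The logistic RESCAL model describes $K$ binary relations among $n$ entities by $s$-dimensional entity vectors and $s\times s$ relation matrices. Shi, Lu and Song (2019) bounded the error of its maximum likelihood estimator (MLE) and gave consistent information criteria for $s$ over a bounded range of candidates. We determine how far that range can be extended when the parameters are constrained only to balls of fixed radius.

We first find the orders of the minimax risk and of the worst-case risk of the MLE, for all $K$ and $2\le s\le n$. With relation matrices bounded in Frobenius norm the two agree, and at $s=n$ the mean squared error is of order $(n^2K)^{-1/3}+n^{-1}$. Under every weaker Schatten norm the MLE can lose a power of $n$. For the spectral norm and $s=n$, its rate is $n^{-1/2}$ and the minimax rate is $(nK)^{-1/2}+n^{-2/3}$.

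We then find the minimal penalty for a diverging range of candidates, when the truth is an interior point with a fixed number of nondegenerate factors. Suppose the Frobenius bound is used and $K\asymp n^{l_0}$. If $l_0\le1/2$, the criteria of Shi, Lu and Song need no cap on the candidates. If $1/2<l_0\le1$, the largest admissible cap is asymptotically $\kappa/K$, where $\kappa$ is their penalty per factor.

**Keywords:** Information criteria; Knowledge graph; Minimal penalty; Minimax lower bound; RESCAL model; Wilks phenomenon.

## 1. Introduction

A knowledge graph with $n$ entities and $K$ types of relations can be stored as an $n\times n\times K$ binary tensor. The RESCAL model of Nickel et al. (2011) assigns a vector to each entity and a matrix to each relation. All relations share the entity vectors, so data on one relation help to predict the others. The dimension of these vectors is unknown in applications, and usually no upper bound for it is known either.

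Shi et al. (2019), henceforth SLS, studied the logistic version of the model with bounded parameter sets. They showed that an overfitted MLE has total squared error $O_p\{(n+K)\log(nK)\}$ on the logit scale. They also showed that a penalty of $\kappa$ per factor prevents overfitting once $\kappa\gg(n+K)\log(nK)$. We cite the version of their paper in which the largest candidate $s_{\max}$ is bounded. As we recall, the final journal version adds sufficient conditions for a slowly diverging $s_{\max}$; we do not rely on these. Our concern is with matching lower bounds.

Related work falls into two groups. The first counts parameters. Chen and Li (2022) obtained sharp error bounds and consistent criteria for generalized factor models of matrices, allowing an unbounded candidate set. Zhang and Xia (2018) treated Gaussian tensors of low Tucker rank, and Wang and Li (2020) treated binary tensors of low CP rank. The second group replaces rank by another restriction. Examples are Schatten balls (Rohde and Tsybakov, 2011), the matrix max-norm (Cai and Zhou, 2013), its CP-type extensions (Ghadermarzy et al., 2018) and latent variable structure (Lee and Wang, 2023). Neither group settles the RESCAL problem. Its parameter count $ns+Ks^2$ is quadratic in $s$, and the norm bounds truncate the two terms at different dimensions.

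This paper makes two contributions.

First, we find the order of the estimation error, with no logarithmic gap, when the entity vectors lie in a Euclidean ball and the relation matrices lie in a Schatten-$q$ ball, with fixed radii and $2\le q\le\infty$. The case $q=2$ is the bound used in the proofs of SLS. It turns out to be the only $q$ in this range for which the MLE is minimax rate optimal for all $(n,K,s)$. For $q>2$ we construct a truth at which a heavily overfitted MLE gives up signal in order to fit noise. Suboptimality of likelihood and least squares methods over large classes is known in other settings (Birgé and Massart, 1993; Chatterjee, 2014).

Second, for an interior truth with a fixed number of nondegenerate factors and for $s_{\max}\to\infty$, we find the order of the minimal penalty, a notion we borrow from Birgé and Massart (2007). For $q=2$ it is $n+K\min(s_{\max},\sqrt n)$. When also $n/K\ll s_{\max}\ll\sqrt n$, it is $\{1+o(1)\}Ks_{\max}$. The constant comes from a Wilks-type law in growing dimension, in the spirit of Portnoy (1988). Such laws fail for some logistic designs (Sur et al., 2019; Chardon et al., 2026), and here the design is chosen by the data. We use the norm bounds to control the unfavourable designs.

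Section 2 sets up the model. Sections 3 and 4 treat estimation and model selection, and Section 5 discusses limitations. Proofs are in Appendix A. Appendix B considers the identifiability constraint of SLS, which we omit elsewhere.

## 2. The RESCAL model

### 2.1 Model setup

We observe independent Bernoulli variables $Y_{ijk}$, for $1\le i,j\le n$ and $1\le k\le K$, with

$$\Pr(Y_{ijk}=1)=g(\theta^*_{ijk}),\qquad g(x)=1/(1+e^{-x}).$$

For a tensor $\theta$, let $\theta_k$ be its $k$th $n\times n$ slice and $\|\theta\|$ the Euclidean norm of its entries. The pseudometric of SLS is given by $d^2(\theta,\theta')=\|\theta-\theta'\|^2/(n^2K)$.

For a matrix $R$, the Schatten norm $\|R\|_{(q)}$ is the $\ell_q$ norm of its singular values. The cases $q=2$ and $q=\infty$ are the Frobenius norm $\|R\|_F$ and the spectral norm $\|R\|_{\rm op}$. We write $a\wedge b$ and $a\vee b$ for the minimum and maximum.

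### 2.2 Parameter space

Fix $\omega>0$ and $q\in[2,\infty]$, and put $\gamma=1/q$. Define

$$\mathcal T_s=\Big\{\theta:\ \theta_k=AR_kA^T,\ A=[a_1,\dots,a_n]^T\in\mathbb R^{n\times s},\ \max_i\|a_i\|_2\le1,\ \max_k\|R_k\|_{(q)}\le\omega\Big\}.$$

General radii $\omega_a$ and $\omega_r$ give the same set with $\omega=\omega_a^2\omega_r$. These sets are compact and nested, and their members have entries in $[-\omega,\omega]$. The $a_i$ span at most $n$ dimensions, so $s=n$ means no restriction on the dimension.

Let $\ell(\theta)=\sum_\nu\{Y_\nu\theta_\nu-\log(1+e^{\theta_\nu})\}$, where $\nu$ runs over triples $(i,j,k)$. Let $\hat\theta^{(s)}$ be any measurable maximizer of $\ell$ over $\mathcal T_s$, and put $L(s)=\ell(\hat\theta^{(s)})$. With $E=Y-g(\theta^*)$ and $w_\nu=g'(\theta^*_\nu)$, we have

$$\ell(\theta)-\ell(\theta^*)=\langle E,\theta-\theta^*\rangle-D(\theta),\qquad c_0\|\theta-\theta^*\|^2\le D(\theta)\le\tfrac18\|\theta-\theta^*\|^2. \tag{1}$$

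Here $D(\theta)=\sum_\nu D_\nu(\theta_\nu-\theta^*_\nu)$ is the Kullback–Leibler divergence. The bounds hold entry by entry, with $c_0=g'(2\omega)/2$, whenever all logits lie in $[-2\omega,2\omega]$.

Throughout, $\theta^*\in\mathcal T_n$. Unless stated otherwise, the positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $\omega$ and $q$.

## 3. Estimation

Two dimensions govern the problem:

$$s_A=(nK^{1+2\gamma})^{1/(2+2\gamma)},\qquad s_R=n^{2/(3+2\gamma)}.$$

Put $N_s=n(s\wedge s_A)$ and

$$V(s)=N_s+K(s\wedge s_R)^2,\qquad W(s)=N_s+K\big(s^2\wedge ns^{1/2-\gamma}\big).$$

Since $s_R^{3/2+\gamma}=n$, we have $V(s)\le W(s)$, with equality if $q=2$ or $s\le s_R$.

The first lemma limits how much noise a RESCAL tensor can fit.

**Lemma 1.** *There is an event $\Omega$ of probability at least $1-e^{-n}$ on which the following holds for all $s\le n$. Let $\Delta_k=AR_kA^T$, where $A$ has at most $2s$ columns, $\|A\|_F^2\le2n$ and $\max_k\|R_k\|_{(q)}\le4\omega$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $AA^T$, and let $F=\max_k\|R_k\|_F$. Then for every integer $r\ge0$,*

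$$\langle E,\Delta\rangle\le C\Big\{\big(\sqrt{N_s}+r\sqrt K\big)\|\Delta\|+N_s+KF\Big(n\sum_{l>r}\mu_l\Big)^{1/2}\Big\}. \tag{2}$$

Taking the better of $r=0$ and $r=2s$ gives, for any $\varepsilon>0$,

$$\langle E,\Delta\rangle\le\varepsilon\|\Delta\|^2+C_\varepsilon\{N_s+K(s^2\wedge nF)\}. \tag{3}$$

A difference of two members of $\mathcal T_s$ has the required form, with block diagonal $R_k$ and $F\le Cs^{1/2-\gamma}$. Therefore, on $\Omega$,

$$\ell(\theta)-\ell(\theta^*)\le CW(s)-\tfrac{c_0}2\|\theta-\theta^*\|^2\qquad\text{whenever }\theta,\theta^*\in\mathcal T_s. \tag{4}$$

The second lemma constructs a tensor that does fit noise. Call $Z\in\{0,1\}^{n\times r}$ *balanced* if it is the membership matrix of a partition of the entities into $r$ groups whose sizes differ by at most one.

**Lemma 2.** *Let $r\to\infty$ with $r\le n$, and let $Z$ be nonrandom and balanced. There are data-dependent matrices $T_k$ with $\|T_k\|_{(q)}\le C_2(r/s_R)^{3/2+\gamma}$ such that the tensor with slices $\Gamma_k=ZT_kZ^T$ satisfies*

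$$\langle E,\Gamma\rangle=\sum_\nu w_\nu\Gamma_\nu^2=\{1+o_p(1)\}Kr^2.$$

*The constant $C_2$ depends only on $\omega$. Both $K$ and $\theta^*$ may vary with $n$.*

We can now compare the best estimator with the MLE.

**Theorem 3.1.** *For all $K\ge1$ and $2\le s\le n$,*

$$\inf_{\tilde\theta}\ \sup_{\theta^*\in\mathcal T_s}\mathbb E\|\tilde\theta-\theta^*\|^2\asymp V(s),$$

*where the infimum is over all estimators.*

**Theorem 3.2.** *For all $K\ge1$ and $2\le s\le n$,*

$$\sup_{\theta^*\in\mathcal T_s}\mathbb E\|\hat\theta^{(s)}-\theta^*\|^2\asymp W(s).$$

For bounded $s$, both orders are $n+K$. Thus the logarithm in Lemma 2 of SLS can be removed, as the matrix results of Chen and Li (2022) suggest, and no further improvement is possible. New behaviour appears for large $s$. At $s=n$, the worst-case orders of $\mathbb E\,d^2$ are as follows.

| Bound on $R_k$ | Best estimator | MLE |
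|---|---|---|
| Frobenius norm | $(n^2K)^{-1/3}+n^{-1}$ | $(n^2K)^{-1/3}+n^{-1}$ |
| Spectral norm | $(nK)^{-1/2}+n^{-2/3}$ | $n^{-1/2}$ |

The rate $n^{-1/2}$ is the max-norm rate for a single binary matrix (Cai and Zhou, 2013). Under the spectral bound, the worst-case rate of the full-dimensional MLE therefore gains nothing from sharing entity vectors across relations. More generally, when $s=n\le K$, the ratio $W(s)/V(s)$ is of order $(n/s_R)^{1/2-\gamma}$. This is a positive power of $n$ for every $q>2$.

The proof of Theorem 3.1 also supplies a repair. One attains $V(s)$ by maximizing the likelihood with the radius $\omega$ doubled and the rank of each $R_k$ limited to $2\lceil s_R\rceil$.

## 4. Model selection

For a deterministic penalty $\kappa=\kappa(n,K)$ and $s_{\max}\le n$, let $\hat s$ be the smallest maximizer of

$$\mathrm{IC}(s)=2L(s)-s\kappa,\qquad1\le s\le s_{\max}.$$

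Limits are taken as $n\to\infty$, with $K$ and $\theta^*$ allowed to depend on $n$. We use the following conditions.

**(A1)** For a fixed $s_0$ and a fixed $\delta_0\in(0,1)$, we have $\theta^*_k=A_0R_{k,0}A_0^T$, where $A_0\in\mathbb R^{n\times s_0}$ has rows of norm at most $1-\delta_0$, and $\max_k\|R_{k,0}\|_{(q)}\le(1-\delta_0)\omega$.

**(A2)** For a fixed $\bar c>0$, we have $\lambda_{\min}(A_0^TA_0)\ge\bar cn$. In addition, $\bar K=\lambda_{\min}(\sum_kR_{k,0}^TR_{k,0})$ is positive.

Condition (A1) keeps the truth away from the boundary. Condition (A2) measures factor strength as in SLS. In this section and its proofs, constants may also depend on $s_0$, $\delta_0$ and $\bar c$.

The next lemma sharpens (4) to the correct leading constant.

**Lemma 3.** *Assume (A1) and fix $\varepsilon>0$. With probability at least $1-2e^{-n}$, for all $s\ge s_0$ with $t=s+s_0\le n$,*

$$2\{L(s)-\ell(\theta^*)\}\le(1+\varepsilon)Kt^2+C_\varepsilon(nt+Kt^{3/2}).$$

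**Theorem 4.1.** *Assume (A1), (A2) and $s_{\max}\to\infty$. Put $\kappa^*=n+K(s_{\max}\wedge s_R)$. There are constants $c,C>0$ with the following properties.*

*(i) If $C\kappa^*\le\kappa\le cn^2\bar K$, then $\Pr(\hat s=s_0)\to1$.*

*(ii) If $\kappa\le c\kappa^*$, then $\Pr(\hat s=s_0)\to0$.*

*(iii) Suppose further that $n/K\ll s_{\max}\ll s_R$, and fix $\varepsilon\in(0,1)$. If $(1+\varepsilon)Ks_{\max}\le\kappa\le cn^2\bar K$, then $\Pr(\hat s=s_0)\to1$. If $\kappa\le(1-\varepsilon)Ks_{\max}$, then $\Pr(\hat s=s_0)\to0$.*

For a fixed $\alpha\ge0$, the criterion $\mathrm{IC}_\alpha$ of SLS uses the penalty

$$\kappa_\alpha=\Big(\frac{n+K}{n\vee K}\Big)^{\alpha}(n+K)\log(nK)\log\log(nK).$$

**Corollary 4.2.** *Assume (A1), (A2), $\liminf\bar K>0$ and $K\asymp n^{l_0}$ with $0\le l_0\le1$. Let $\kappa=\kappa_\alpha$, $s_0\le s_{\max}\le n$ and $l_*=(1+2\gamma)/(3+2\gamma)$.*

*(i) If $l_0\le l_*$, then $\Pr(\hat s=s_0)\to1$ for every choice of $s_{\max}$.*

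*(ii) If $l_0>l_*$, then for each fixed $\varepsilon\in(0,1)$,*

$$\Pr(\hat s=s_0)\to\begin{cases}1,&\text{if } s_{\max}\le(1-\varepsilon)\kappa_\alpha/K,\\0,&\text{if } s_{\max}\ge(1+\varepsilon)\kappa_\alpha/K.\end{cases}$$

The critical exponent is $1/2$ for the Frobenius bound and $1/3$ for the spectral bound. When $K=n$, the largest admissible cap is asymptotically $2^{\alpha+2}\log n\log\log n$. In that case the correction term of SLS enlarges the admissible range by exactly the factor $2^\alpha$.

## 5. Discussion

The failure in Corollary 4.2 is caused by the linearity of the penalty. Assume (A1) and (A2), and replace $s\kappa$ by $h_n(ns+Ks^2)$, where $h_n\to\infty$ and $h_n(n+K)=o(n^2\bar K)$. Passing from $s_0$ to $s>s_0$ then raises the penalty by at least $h_nW(s)/(s_0+1)$. The proof of Theorem 4.1(i) shows that this criterion is consistent with $s_{\max}=n$.

Our results concern global maximizers, the logistic link and a fixed radius. They do not cover sparse graphs, whose logits diverge, or fits without norm constraints, such as those in the numerical work of SLS. We make no claim about computation. The constant in the minimal penalty remains open outside the range of Theorem 4.1(iii).

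## Appendix A. Proofs

We use four standard facts.

**(F1)** If $f$ is convex and $b$-Lipschitz, and $Y$ has independent coordinates in $[0,1]$, then $\Pr\{f(Y)>\mathbb Ef(Y)+bx\}\le e^{-x^2/2}$ for $x>0$ (Boucheron et al., 2013, Theorem 6.10).

**(F2)** A subset of the unit ball of a $p$-dimensional normed space contains an $\eta$-net of size at most $(1+2/\eta)^p$.

**(F3)** Let $X$ be a random $r\times r$ matrix such that $u^TXv$ is centered with sub-Gaussian norm at most $b$ for all unit vectors $u,v$. Then $\mathbb E\|X\|_{\rm op}\le Cb\sqrt r$ and $\Pr(\|X\|_{\rm op}>Cb\sqrt r)\le2e^{-r}$. This is the net argument in Vershynin (2018, Section 4.4).

**(F4)** Let $M$ be positive semidefinite with $\operatorname{tr}M\le v$ and $\|M\|_{\rm op}\le v/m$. Hölder's inequality for Schatten norms gives

$$\operatorname{tr}(MRR^T)\le\|M\|_{\rm op}^{2\gamma}(\operatorname{tr}M)^{1-2\gamma}\|R\|_{(q)}^2\le vm^{-2\gamma}\|R\|_{(q)}^2.$$

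### A.1 Proof of Lemma 1

The event $\Omega$ is the one in the following lemma.

**Lemma 4.** *With probability at least $1-e^{-n}$, the following hold for an absolute constant $C_1$. For all $t\le n$, all $S\subseteq\{1,\dots,t\}^2$ and all $U,U'\in\mathbb R^{n\times t}$ of spectral norm at most one,*

$$\sum_{(l,l')\in S}\sum_k(U^TE_kU')_{ll'}^2\le C_1(K|S|+nt). \tag{5}$$

*For all unit vectors $u$,*

$$\sum_k\big(\|E_ku\|_2^2+\|E_k^Tu\|_2^2\big)\le C_1nK. \tag{6}$$

*Proof.* The square root of the left side of (5) is convex and 1-Lipschitz in $Y$, with mean at most $\sqrt{K|S|}$. It is a seminorm in each of $U$ and $U'$. Its supremum is therefore at most twice its maximum over a pair of $1/4$-nets in spectral norm.

By (F2), there are at most $81^{nt}2^{t^2}\le162^{nt}$ choices of the net points and of $S$. Apply (F1) with $x=4\sqrt{nt}$ and sum over $t$. The failure probability is at most $e^{-2n}$. The same argument with a net of the unit sphere gives (6), again with failure probability at most $e^{-2n}$. ∎

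We now prove Lemma 1. Take a thin singular value decomposition of $A$ and absorb its right factor into the $R_k$, which does not increase their Schatten norms. We may thus assume $A=U\operatorname{diag}(\mu_l^{1/2})$, where $U$ has $t\le n\wedge2s$ orthonormal columns. Define nonnegative arrays by

$$z_{ll'}^2=\sum_k(U^TE_kU)_{ll'}^2,\qquad\rho_{ll'}^2=\sum_k(R_k)_{ll'}^2,\qquad x_{ll'}=\sqrt{\mu_l\mu_{l'}}\,\rho_{ll'}.$$

Then $\sum x_{ll'}^2=\|\Delta\|^2$. Put $f_{ll'}=z_{ll'}1\{z_{ll'}^2>2C_1K\}$. By the Cauchy–Schwarz inequality in $k$,

$$\langle E,\Delta\rangle\le\sum z_{ll'}x_{ll'}\le\sqrt{2C_1K}\sum x_{ll'}+\sum f_{ll'}x_{ll'}. \tag{7}$$

Split the first sum on the right according to whether $l\vee l'\le r$. Since $\sum\rho_{ll'}^2\le KF^2$,

$$\sum x_{ll'}\le r\|\Delta\|+\sqrt K F\Big(\sum_{l\vee l'>r}\mu_l\mu_{l'}\Big)^{1/2}\le r\|\Delta\|+2\sqrt K F\Big(n\sum_{l>r}\mu_l\Big)^{1/2}.$$

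It remains to show that $\sum f_{ll'}x_{ll'}\le C(\sqrt{N_s}\|\Delta\|+N_s)$.

For $p\le t$, apply (5) to the first $p$ columns of $U$, with $S$ the support of $f$ in $\{1,\dots,p\}^2$. The term $C_1K|S|$ is at most half of the left side. Hence

$$\sum_{l,l'\le p}f_{ll'}^2\le2C_1np. \tag{8}$$

If $s\le s_A$, then (8) with $p=t$ and the Cauchy–Schwarz inequality finish the proof.

Suppose $s>s_A$. Then $s_A<n$, which implies $K<n$ and $s_A>K$. Let $m=\lceil s_A/K\rceil\le2s_A/K$. By (6), the pairs with $l\wedge l'\le m$ contribute at most

$$\sqrt{C_1nKm}\,\|\Delta\|\le C\sqrt{N_s}\,\|\Delta\|.$$

The square of the contribution of the other pairs is at most

$$\Big(\sum_{l,l'}f_{ll'}^2\,\mu_{l\vee l'}\Big)\Big(\sum_{l,l'>m}\mu_{l\wedge l'}\,\rho_{ll'}^2\Big).$$

By summation by parts and (8), with $\mu_{t+1}=0$, the first factor is at most

$$2C_1n\sum_pp(\mu_p-\mu_{p+1})=2C_1n\sum_p\mu_p\le4C_1n^2.$$

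Let $M=\operatorname{diag}(\mu_l1\{l>m\})$. The second factor is at most $\sum_k\operatorname{tr}\{M(R_kR_k^T+R_k^TR_k)\}$. By (F4) with $v=2n$, this is at most $CKnm^{-2\gamma}$. The product is therefore at most

$$Cn^3K^{1+2\gamma}s_A^{-2\gamma}=Cn^2s_A^2=CN_s^2.\qquad∎$$

### A.2 Proof of Lemma 2

Two groups $u,v$ and a relation $k$ determine a block $B$ of triples, with $|B|\asymp n^2/r^2$. Put

$$w_B=\sum_{\nu\in B}w_\nu,\qquad\xi_B=w_B^{-1/2}\sum_{\nu\in B}E_\nu,\qquad(T_k)_{uv}=w_B^{-1/2}\xi_B.$$

We have $w_B\asymp|B|$. The $\xi_B$ are independent with mean zero and variance one, and Hoeffding's inequality bounds their sub-Gaussian norms by $C$. By (F3), $\|T_k\|_{\rm op}\le C_2r^{3/2}/n$ except with probability at most $2e^{-r}$. Reset $T_k$ to zero when this bound fails. Then

$$\|T_k\|_{(q)}\le C_2r^{3/2+\gamma}/n=C_2(r/s_R)^{3/2+\gamma}.$$

Let $X_k$ be the sum of $\xi_B^2$ over slice $k$. Both $\langle E,\Gamma\rangle$ and $\sum_\nu w_\nu\Gamma_\nu^2$ equal the sum of $X_k$ over the slices that were not reset. The sum over all slices is $\{1+o_p(1)\}Kr^2$ by Chebyshev's inequality. The sum over the reset slices has mean at most $\sum_k(2e^{-r}\mathbb EX_k^2)^{1/2}=o(Kr^2)$. ∎

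### A.3 Proof of Theorem 3.1

*Upper bound.* The complement of $\Omega$ contributes at most $Cn^2Ke^{-n}\le CK$ to the risk of any estimator with entries in $[-2\omega,2\omega]$. We may therefore work on $\Omega$. If $s\le s_R$, the MLE attains $V(s)=W(s)$ by (4).

Let $s>s_R$ and $m=\lceil s_R\rceil$. Define $\mathcal T'$ like $\mathcal T_s$, but with the constraints $\|R_k\|_{(q)}\le2\omega$ and $\operatorname{rank}R_k\le2m$. Let $\tilde\theta$ maximize $\ell$ over this compact set.

Write $\theta^*_k=AR_kA^T$ as in the definition of $\mathcal T_s$. After a rotation, which preserves row norms, $A^TA=\operatorname{diag}(\mu_l)$ with $\mu_l$ decreasing. Let $Q$ project onto the coordinates beyond the $m$th. Replacing $R_k$ by $R_k-QR_kQ$ gives a tensor $\bar\theta\in\mathcal T'$. By $\mu_{m+1}\le n/m$ and (F4),

$$\|\bar\theta-\theta^*\|^2=\sum_k\sum_{l,l'>m}\mu_l\mu_{l'}(R_k)_{ll'}^2\le\omega^2Kn^2m^{-1-2\gamma}\le\omega^2Ks_R^2.$$

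Since $\ell(\tilde\theta)\ge\ell(\bar\theta)$, (1) yields

$$c_0\|\tilde\theta-\theta^*\|^2\le\tfrac18\|\bar\theta-\theta^*\|^2+\langle E,\tilde\theta-\bar\theta\rangle.$$

The difference $\tilde\theta-\bar\theta$ satisfies the hypotheses of Lemma 1, with relation matrices of rank at most $4m$. Thus $nF\le Cnm^{1/2-\gamma}\le Cs_R^2$. Applying (3) with $\varepsilon=c_0/4$ gives $\|\tilde\theta-\theta^*\|^2\le CV(s)$.

*Lower bound.* We use Assouad's method with one block construction for each term of $V(s)$. A similar division is used for graphons by Gao et al. (2015).

Let $B_1,\dots,B_p$ be disjoint sets of $h$ triples each. For $0<\eta\le1$ and $\sigma\in\{\pm1\}^p$, put

$$\theta^\sigma=\eta h^{-1/2}\sum_b\sigma_b1_{B_b}. \tag{9}$$

Flipping one sign gives Kullback–Leibler divergence at most $1/2$, and hence total variation distance at most $1/2$. Under the uniform prior, any guess of $\sigma_b$ is therefore wrong with probability at least $1/4$. If the average of an estimator over $B_b$ does not have the sign $\sigma_b$, its squared error on $B_b$ is at least $\eta^2$. The Bayes risk is thus at least $\eta^2p/4$.

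*The relation term.* Let $r=\lfloor s\wedge s_R\rfloor$ and take $r$ disjoint groups of $\lfloor n/r\rfloor$ entities. In each slice, use the $r^2$ products of groups as blocks. Then (9) is represented by group indicators and matrices $R_k=\eta h^{-1/2}\Sigma_k$, where $\Sigma_k$ is a sign matrix and $h^{-1/2}\le2r/n$.

By (F3) and Markov's inequality, $\|\Sigma_k\|_{\rm op}\le C\sqrt r$ with probability at least $31/32$. On this event $\|R_k\|_{(q)}\le2C\eta r^{3/2+\gamma}/n\le2C\eta$, which is at most $\omega$ for a small constant $\eta$. Condition each $\Sigma_k$ on this event, independently. The resulting prior is supported on $\mathcal T_s$, and its Bayes risk is a sum over slices.

In one slice, the posterior mean under this prior has loss at most $4\eta^2r^2$ for every sign matrix. Evaluating it under the uniform prior shows that the Bayes risk of that slice is at least

$$\eta^2r^2/4-4\eta^2r^2/32=\eta^2r^2/8.$$

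This proves the lower bound $cK(s\wedge s_R)^2$.

*The entity term.* If $K\ge n$, then $K(s\wedge s_R)^2\ge ns$ and nothing remains to be shown. Suppose $K<n$, and put

$$r_0=\lfloor(s/2)\wedge s_A\rfloor,\qquad K'=K\wedge r_0,\qquad m=\lfloor r_0/K'\rfloor,\qquad r=mK'\in[r_0/2,r_0].$$

Choose disjoint entity sets $I_1,\dots,I_m$ of size $\lfloor n/(2m)\rfloor$, and a further disjoint set $O$ of size $\lfloor n/2\rfloor$. Choose disjoint relation sets $J_1,\dots,J_{K'}$ of size $\lfloor K/K'\rfloor$. Use the blocks $I_u\times\{j\}\times J_v$ with $j\in O$. Then $p=r\lfloor n/2\rfloor\ge cN_s$ and $h\ge nK/(8r)$.

The tensor (9) has the following representation in $\mathbb R^m\oplus\mathbb R^r$, whose dimension is at most $s$:

$$a_i=(\mathbf e_u,0)\quad(i\in I_u),\qquad a_j=\big(0,\ r^{-1/2}(\sigma_{ujv})_{u,v}\big)\quad(j\in O),$$

$$R_k=\eta\sqrt{r/h}\,\sum_u(\mathbf e_u,0)(0,\mathbf e_{uv})^T\quad(k\in J_v). \tag{10}$$

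All other vectors and matrices are zero. We have $\|R_k\|_{(q)}\le\sqrt8\,\eta\, rm^\gamma/\sqrt{nK}$.

If $K'=K$, then $r\le s_A$ gives $r^2m^{2\gamma}=r^{2+2\gamma}K^{-2\gamma}\le nK$. Otherwise $m=1$ and $r<K<\sqrt{nK}$. In both cases every $\theta^\sigma$ belongs to $\mathcal T_s$ for a small constant $\eta$. The minimax risk is therefore at least $cN_s$. ∎

### A.4 Proof of Theorem 3.2

The upper bound follows from (4), with the complement of $\Omega$ handled as above.

Suppose the lower bound fails. Then the worst-case risk is $o(W(s))$ along some sequence of triples $(n,K,s)$. By Theorem 3.1, $V(s)=o(W(s))$ along this sequence. Writing $G=Kns^{1/2-\gamma}$, we deduce that

$$s/s_R\to\infty,\qquad N_s+Ks_R^2=o(G),\qquad W(s)=\{1+o(1)\}G.$$

In particular $n\to\infty$. We construct a truth at which the risk is at least $cG$.

*Step 1: the truth.* Fix $\varepsilon\in(0,1)$ and set $r=\lceil\{Kn^2/(\varepsilon G)\}^{1/(1+2\gamma)}\rceil$. Since $n^2/s_R^2=s_R^{1+2\gamma}$, we have $r=o(s_R)$, and hence $Kr^2=o(G)$. Take a balanced $Z$ with $r$ columns and put

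$$\theta^*_k=\omega r^{-\gamma}ZZ^T\quad\text{for all }k.$$

Then $\theta^*\in\mathcal T_r\subseteq\mathcal T_s$ for large $n$. Each slice has $r$ nonzero singular values, all equal to $\{1+o(1)\}\bar\sigma$ with $\bar\sigma=\omega nr^{-1-\gamma}$. As $Kn^2\ge G$, for large $n$ we have

$$\omega^2\varepsilon G/5\le\|\theta^*\|^2\le2\omega^2\varepsilon G. \tag{11}$$

*Step 2: the MLE fits much noise.* Take $\Gamma$ from Lemma 2 with $s$ groups. Put $\theta'=\lambda\Gamma$, where $\lambda=c_2(s_R/s)^{3/2+\gamma}$ and $c_2=\omega/C_2$. Then $\theta'\in\mathcal T_s$. Since $\lambda Ks^2=c_2G$ and $\lambda\to0$,

$$\langle E,\theta'\rangle=\{c_2+o_p(1)\}G,\qquad\|\theta'\|^2=o_p(G).$$

Choose $\varepsilon$ so that $\omega^2\varepsilon\le c_2/2$. From $\ell(\hat\theta^{(s)})\ge\ell(\theta')$, (1) and (11), with probability tending to one,

$$\langle E,\hat\theta^{(s)}\rangle\ge\langle E,\theta'\rangle-\tfrac14\big(\|\theta'\|^2+\|\theta^*\|^2\big)\ge c_2G/2. \tag{12}$$

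*Step 3: tensors near the truth fit little noise.* Fix $\delta\in(0,1/3)$. Let $\theta\in\mathcal T_s$ satisfy $\|\theta-\theta^*\|\le\delta\|\theta^*\|$. Write $\theta_k=AR_kA^T$ as in the definition of $\mathcal T_s$, and let $\mu_l$ be the eigenvalues of $AA^T$.

Some slice satisfies $\|\theta_k-\theta^*_k\|_F\le\delta\|\theta^*_k\|_F$. The vector of ordered singular values is 1-Lipschitz in Frobenius norm. So for large $n$,

$$\frac1r\sum_{l\le r}\big|\sigma_l(\theta_k)/\bar\sigma-1\big|\le2\delta.$$

Let $b=1/(1+\gamma)\in[2/3,1]$. We have $x^b\ge1-|x-1|$ for $x\ge0$, and $r\bar\sigma^b=(\omega n)^b$. Therefore

$$(1-2\delta)(\omega n)^b\le\sum_{l\le r}\sigma_l(\theta_k)^b\le\sum_{l\le r}\{\mu_l\sigma_l(R_k)\}^b\le\Big(\omega\sum_{l\le r}\mu_l\Big)^b.$$

The second inequality holds because the singular values of a product are weakly log-majorized by the products of the singular values of its factors (Horn and Johnson, 1991, Section 3.3). The third is Hölder's inequality, since $b+b\gamma=1$.

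It follows that $\sum_{l\le r}\mu_l\ge(1-2\delta)^{3/2}n\ge(1-3\delta)n$. Since $\sum_l\mu_l\le n$, we obtain $\sum_{l>r}\mu_l\le3\delta n$.

Now apply (2) to $\Delta=\theta$ with this $r$. We have $F\le\omega s^{1/2-\gamma}$, $\|\theta\|^2=O(G)$ and $N_s+Kr^2=o(G)$. Hence on $\Omega$, uniformly over such $\theta$,

$$\langle E,\theta\rangle\le\{C\sqrt\delta+o(1)\}G.$$

For a small constant $\delta$, this is less than the bound in (12). Thus $\|\hat\theta^{(s)}-\theta^*\|>\delta\|\theta^*\|$ with probability tending to one. By (11) the risk is at least $cG$, which is a contradiction. ∎

### A.5 Proof of Lemma 3

Fix $s$ and $\eta\in(0,1)$, and put $N=nt+Kt^2$. By (4), on $\Omega$ the error $\hat\Delta=\hat\theta^{(s)}-\theta^*$ belongs to the nonrandom set

$$\mathcal D=\{\theta-\theta^*:\ \theta\in\mathcal T_s,\ \|\theta-\theta^*\|^2\le CN\}.$$

*Step 1: projecting the noise.* Fix $U\in\mathbb R^{n\times t}$ with orthonormal columns, and let $h_i\le1$ be the squared norm of its $i$th row. Let $\mathcal L_U$ be the space of tensors with slices $UX_kU^T$. Its dimension is $Kt^2$.

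Let $\mathsf w$ denote entrywise multiplication by $(w_\nu)$, and let $\Pi$ be the orthogonal projection onto $\mathsf w^{1/2}\mathcal L_U$. Put $\tau=\mathsf w^{1/2}\Pi\,\mathsf w^{-1/2}E$. Then $E-\tau$ is orthogonal to $\mathcal L_U$. Since $c\le w_\nu\le1/4$,

$$\|\tau\|\le C\sup_{X\in\mathcal L_U\setminus\{0\}}\frac{\langle E,X\rangle}{\|X\|},\qquad\Pi_{\nu\nu}=\sup_{X\in\mathcal L_U\setminus\{0\}}\frac{w_\nu X_\nu^2}{\|\mathsf w^{1/2}X\|^2}\le Ch_ih_j \tag{13}$$

for $\nu=(i,j,k)$.

The coordinates of $\mathsf w^{-1/2}E$ are independent, centered and bounded, with variance one. Hence $\mathbb E\tau_\nu^2=w_\nu\Pi_{\nu\nu}$ and $\mathbb E|\tau_\nu|^3\le C\Pi_{\nu\nu}^{3/2}$. Moreover, every unit linear functional of $\tau$ has sub-Gaussian norm at most $C$. Define

$$\Lambda_U=\sup_{\Delta\in\mathcal D}\sum_\nu\{\tau_\nu\Delta_\nu-D_\nu(\Delta_\nu)\}.$$

*Step 2: the mean of $\Lambda_U$.* Whenever $|\theta^*_\nu+x|\le\omega$, we have

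$$yx-D_\nu(x)\le y^2/(2w_\nu)+C|y|^3. \tag{14}$$

Indeed, if the left side is positive, then $|x|\le|y|/c_0$ by (1). The claim then follows from the Taylor bound $D_\nu(x)\ge w_\nu x^2/2-|x|^3/6$.

Let $H=\{i:h_i>\eta^2\}$, so that $|H|\le t/\eta^2$. If $(i,j)\notin H\times H$, then $\Pi_{\nu\nu}\le C\eta^2$. By (14) and $\operatorname{tr}\Pi=Kt^2$, these entries contribute at most $(1/2+C\eta)Kt^2$ to $\mathbb E\Lambda_U$.

For the remaining entries we use the norm constraints. If $A_H$ consists of the rows of $A$ indexed by $H$, then $\|A_HR_kA_H^T\|_{(1)}\le\|A_H\|_F^2\|R_k\|_{\rm op}$. So for every $\Delta\in\mathcal D$, the $H\times H$ submatrix of $\Delta_k$ has nuclear norm at most $2\omega|H|$. By (F3), the corresponding submatrix of $\tau_k$ has expected spectral norm at most $C\sqrt{|H|}$. Duality of the two norms and $D_\nu\ge0$ now give

$$\mathbb E\Lambda_U\le(1/2+C\eta)Kt^2+C\eta^{-3}Kt^{3/2}. \tag{15}$$

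*Step 3: uniformity in $U$.* The variable $\Lambda_U$ is convex and $C\sqrt N$-Lipschitz in $Y$. Take an $\eta$-net, in spectral norm, of the $n\times t$ matrices with orthonormal columns. By (F1) and (F2), with probability at least $1-e^{-2nt}$, every $U$ in the net satisfies

$$\Lambda_U\le\mathbb E\Lambda_U+C\sqrt{Nnt\log(3/\eta)}\le\mathbb E\Lambda_U+\eta N+C_\eta nt. \tag{16}$$

The factor matrices of $\hat\theta^{(s)}$ and $\theta^*$ have $t$ columns in total. Thus $\hat\Delta_k=\hat UX_k\hat U^T$ for some $\hat U$ with $t$ orthonormal columns. Choose $U$ in the net within $\eta$ of $\hat U$, and put $\Delta'_k=UX_kU^T$. Then

$$\hat\Delta_k-\Delta'_k=(\hat U-U)X_k\hat U^T+UX_k(\hat U-U)^T.$$

On $\Omega$, (5) gives $|\langle E,\hat\Delta-\Delta'\rangle|\le C\eta N$. Also, (5) and (13) give $\|\tau\|\le C\sqrt N$, while $\|\hat\Delta-\Delta'\|\le C\eta\sqrt N$. Since $\Delta'\in\mathcal L_U$,

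$$\langle E-\tau,\hat\Delta\rangle=\langle E-\tau,\hat\Delta-\Delta'\rangle\le C\eta N.$$

By (1), $L(s)-\ell(\theta^*)\le\Lambda_U+C\eta N$. Combine this with (15) and (16), take $\eta$ to be a small multiple of $\varepsilon\wedge1$, and sum the failure probabilities over $t$. ∎

### A.6 Proof of Theorem 4.1

By (4), on $\Omega$ we have

$$0\le L(s_0)-\ell(\theta^*)\le C(n+K). \tag{17}$$

*Part (i).* We treat underfitting as in Lemma 3 of SLS. By (A2), $\sum_k\theta_k^{*T}\theta^*_k\succeq\bar cn\bar KA_0A_0^T$. So the $nK\times n$ matrix of stacked slices of $\theta^*$ has $s_0$th squared singular value at least $\bar c^2n^2\bar K$. For $\theta\in\mathcal T_s$ with $s<s_0$, the stacked matrix has rank below $s_0$. The Eckart–Young theorem gives $\|\theta-\theta^*\|^2\ge\bar c^2n^2\bar K$. By (4) at dimension $s_0$,

$$\mathrm{IC}(s)-\mathrm{IC}(s_0)\le C(n+K)+s_0\kappa-c_0\bar c^2n^2\bar K.$$

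This is negative when $n+K\le\kappa\le cn^2\bar K$ and $c$ is small.

For $s>s_0$, we have $W(s)\le s\{n+K(s\wedge s_R)\}$ and $s\le(s_0+1)(s-s_0)$. Hence, by (4), on $\Omega$,

$$2\{L(s)-L(s_0)\}\le2\{L(s)-\ell(\theta^*)\}\le C(s-s_0)\{n+K(s\wedge s_R)\}. \tag{18}$$

This proves (i).

*Part (ii).* Let $\Gamma_k=BT_kB^T$, where $B$ has $r$ columns and rows of norm at most one, and $\|T_k\|_{(q)}\le\delta_0^2\omega$. Under (A1), the factors $[A_0,\sqrt{\delta_0}B]$ and $\operatorname{diag}(R_{k,0},T_k/\delta_0)$ show that

$$\theta^*+\Gamma\in\mathcal T_{s_0+r}. \tag{19}$$

Put $\bar s=s_{\max}\wedge s_R$, which tends to infinity. By passing to subsequences, it suffices to treat two cases.

Suppose first that $K\bar s\ge n$. Take $\Gamma$ from Lemma 2 with $r=\lfloor\eta\bar s\rfloor$, where the constant $\eta\le1/2$ satisfies $C_2\eta^{3/2}\le(\delta_0^2\omega)\wedge(1/4)$. Then (19) holds and $\max_\nu|\Gamma_\nu|\le1/4$. Since $|(\log g')'|\le1$, we have $D_\nu(x)\le w_\nu e^{|x|}x^2/2$. Therefore

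$$2\{L(s_0+r)-\ell(\theta^*)\}\ge\big(2-e^{\max_\nu|\Gamma_\nu|}\big)\{1+o_p(1)\}Kr^2. \tag{20}$$

Here $n+K=o(Kr^2)$. By (17), $2\{L(s_0+r)-L(s_0)\}\ge Kr^2/2$ with probability tending to one. This exceeds $r\kappa$ for small $c$, because $\kappa\le2cK\bar s$.

Suppose next that $K\bar s<n$, so that $K<n$ and $\kappa\le2cn$. For a fixed $r$, use the construction (9)–(10) with $m=r$, $K'=1$ and $J_1=\{1\}$. Let $S_b$ be the sum of $E$ over block $b$, choose $\sigma_b$ so that $\sigma_bS_b=|S_b|$, and call the resulting tensor $\Gamma$.

This tensor has dimension $2r$, and the norm of its relation matrix tends to zero. By (19), $\theta^*+\Gamma\in\mathcal T_{s_0+2r}$ for large $n$. By (1),

$$L(s_0+2r)-\ell(\theta^*)\ge\sum_b\big(\eta h^{-1/2}|S_b|-\eta^2/8\big).$$

There are $r\lfloor n/2\rfloor$ independent terms, each of bounded variance. Comparing second and fourth moments shows that $\mathbb E|S_b|/\sqrt h$ is bounded below. For a small constant $\eta$, the sum is thus at least $c'nr$ with probability tending to one, where $c'>0$ does not depend on $r$.

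Choose $r$ large enough that the bound in (17) is at most $c'nr/2$. Then $2\{L(s_0+2r)-L(s_0)\}\ge c'nr>2r\kappa$ whenever $c<c'/4$.

*Part (iii).* For failure, apply Lemma 2 with $r=s_{\max}-s_0=o(s_R)$. Now $\max_k\|T_k\|_{(q)}\to0$, so (19) holds and $\max_\nu|\Gamma_\nu|\to0$. From (17) and (20),

$$2\{L(s_{\max})-L(s_0)\}\ge\{1-o_p(1)\}Kr^2.$$

This exceeds $r\kappa$ with probability tending to one when $\kappa\le(1-\varepsilon)Ks_{\max}$.

For consistency, underfitting is excluded as in part (i). Since $n=o(Ks_{\max})$, (18) excludes all $s_0<s\le\eta s_{\max}$ for a small constant $\eta$. For the remaining $s$, Lemma 3 with $\varepsilon/2$ gives, simultaneously and with probability tending to one,

$$\frac{2\{L(s)-L(s_0)\}}{s-s_0}\le\{1+\varepsilon/2+o(1)\}Ks_{\max}<\kappa.\qquad∎$$

### A.7 Proof of Corollary 4.2

The event $\{\hat s=s_0\}$ shrinks as $s_{\max}\ge s_0$ increases. Also $n\ll\kappa_\alpha\ll n^2\bar K$ and $s_R=n^{1-l_*}$.

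If $l_0\le l_*$, then $\kappa^*=O(n)$ at $s_{\max}=n$, and Theorem 4.1(i) applies. If $l_0>l_*$, then $1\vee(n/K)\ll\kappa_\alpha/K\ll s_R$. Apply Theorem 4.1(iii) at the caps $\lfloor(1-\varepsilon)\kappa_\alpha/K\rfloor$ and $\lceil(1+\varepsilon)\kappa_\alpha/K\rceil$. In both cases, monotonicity covers the other caps. ∎

## Appendix B. Discussion of the identifiability constraint

SLS also require $[a_1,\dots,a_s]=I_s$. With radii $\omega_a>1$ and $\omega_r$, this defines a subset $\mathcal T_s^\circ$ of $\mathcal T_s$, where $\omega=\omega_a^2\omega_r$.

The error bound (4) applies to the MLE over $\mathcal T^\circ_s$ whenever $\theta^*\in\mathcal T_s^\circ$. Our consistency proofs use only upper bounds on $L(s)-\ell(\theta^*)$ and the inequality $L(s_0)\ge\ell(\theta^*)$. They therefore remain valid whenever $\theta^*\in\mathcal T^\circ_{s_0}$.

The constraint cannot improve the thresholds in Theorem 4.1(iii) and Corollary 4.2(ii). To see this, consider a truth with

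- $a_{i,0}=\mathbf e_i$ for $i\le s_0$, and $a_{i,0}=0$ for $s_0<i\le s_{\max}$;
- $\|a_{i,0}\|_2\le(1-\delta_0)\omega_a$ and $\|R_{k,0}\|_{(q)}\le(1-\delta_0)\omega_r$ for all $i$ and $k$.

This truth lies in $\mathcal T_s^\circ$ for all $s_0\le s\le s_{\max}$, as SLS assume.

Let $s=s_0+r\le s_{\max}$ with $1\ll r\ll s_R$. In Lemma 2, place entity $s_0+u$ in group $u$. Put $\beta=\sqrt{\delta_0}\,\omega_a$. Set $\chi_i=0$ for $i\le s_0$, $\chi_i=1/\beta$ for $s_0<i\le s$, and $\chi_i=1$ for $i>s$. The factors

$$[A_0,\ \beta\operatorname{diag}(\chi)Z],\qquad\operatorname{diag}(R_{k,0},\,T_k/\beta^2)$$

satisfy all the constraints for large $n$. They represent $\theta^*+\Gamma^\circ$, where $\Gamma^\circ_{ijk}=\chi_i\chi_j\Gamma_{ijk}$.

Each block has $O(n/r)$ altered entries, and each entry of $T_k$ has second moment $O(r^2/n^2)$. Hence

$$\|\Gamma^\circ-\Gamma\|^2\le C(r/n)\|\Gamma\|^2,\qquad\mathbb E|\langle E,\Gamma^\circ-\Gamma\rangle|\le CKr^2\sqrt{r/n}.$$

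Twice the likelihood gain is therefore still $\{1-o_p(1)\}Kr^2$ or more, and the failure argument of part (iii) applies unchanged. We do not claim the lower bounds of Section 3 for $\mathcal T^\circ_s$.
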